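# Constant-Factor Broadcast Scheduling in Single-Radio Multi-Channel Unit Disk Networks with Switching Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single-radio multi-channel network, each node listens on a fixed channel, and a sender must retune to the channel of its receivers. You, Yuan, Tang and Chen gave a $(k+23)$-approximation for minimum latency broadcast in such networks on unit disk graphs with $k$ channels, assuming that retuning takes no time. We ask what happens when every switch takes $\delta$ slots. Padding their schedule gives ratio $(\delta+1)(k+23)$. We show that neither parameter is needed: given the node positions, a centralized deterministic polynomial-time algorithm achieves an absolute constant ratio for all $k$, all $\delta$ and all channel assignments. The constant is large. With the same slowdown, the algorithm meets any feasible set of individual deadlines. We also show that, when $\delta$ is part of the input, ratio $2-\varepsilon$ is NP-hard to achieve even with three channels.

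## I. Introduction

A Single-Radio Multi-Channel (SR-MC) network with fixed reception channels stays connected because its senders can change channel. You et al. [1] studied minimum latency broadcast scheduling (MLBS) in this model on unit disk graphs (UDGs). They schedule a shortest-path tree layer by layer, and obtain approximation ratios $4k+12$ and $k+23$.

The channel switch is the defining operation of this model, and in [1] it is free. A real radio needs time to retune, and this time can exceed the duration of a short packet. This raises a question: *how well can broadcast be scheduled if a switch takes $\delta$ slots?* Inserting $\delta$ slots before every slot of a delay-free schedule is always possible, but it multiplies the approximation ratio by $\delta+1$.

The delay also changes the nature of the problem. While one radio retunes, the message can travel $\delta$ hops through nodes that share a channel. An informed node may face many such routes, leading to about $\delta^2$ different places, and have time to start only one. Competition for a radio is therefore no longer confined to a bounded neighborhood.

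Our main observation is that a long route supplies many radios. If many long routes start at one place in the plane, most of them must run close to many others. The nodes of one route can then start other routes, which carry the message back to the starting place. We show that a constant number of such steps resolves the competition everywhere and at all length scales together. The contributions are as follows, for UDGs with known positions and a common delay $\delta$.

- Basic Population Scheduling (BPS) has approximation ratio $O(1+\log\min\{k,\delta+1\})$.
- Enhanced Population Scheduling (EPS) has an absolute constant ratio $C$. In every cell of a fixed grid and for every $t$, it informs by slot $Ct$ at least as many nodes as any schedule can inform there by slot $t$. It also meets feasible deadlines within factor $C$, which covers multicast.
- For every $\varepsilon>0$, ratio $2-\varepsilon$ is NP-hard when $k=3$ and $\delta$ is part of the input.

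Section II reviews earlier work. Section III defines the problem and proves hardness. Sections IV and V present BPS and EPS. Section VI compares EPS with the shortest-path lower bound, and Section VII concludes.

## II. Related Works

For one channel, Gandhi et al. [2] proved NP-hardness and gave a constant ratio. Huang et al. [3] obtained latency $l+O(\log l)$ in UDGs, where $l$ is the depth of the shortest-path tree, and ratio $12$ appears in [4]. Broadcast in other multi-channel models is studied in [5], [6]. The closest work is [1], whose model is our case $\delta=0$.

Switching delay has been considered in other problems. Kyasanur and Vaidya [7] include it in a routing metric for multi-interface networks. Packet and multicast scheduling with tuning latency are studied for single-hop optical networks in [8], [9]. Charging a path for each change of channel is a form of reload cost [10], but reload costs do not make paths compete for a radio. We know of no earlier guarantee for multi-hop SR-MC broadcast that is independent of $\delta$.

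Three of our tools are standard. Coloring a tiling to separate transmissions is used, for example, in [3]. Recruiting new senders by doubling is familiar from telephone broadcast and the freeze-tag problem [11]. Rounding at a vertex of a polytope is the linear-algebra argument of discrepancy theory [12]. The main new ingredient is the use of long routes in Section V.

## III. Preliminaries

### A. Network Model and Assumptions

The network is a connected UDG $G=(V,E)$ on $n\ge2$ nodes with given rational coordinates. Two nodes are adjacent if their distance is at most $1$. Node $v$ has reception channel $A(v)\in\{1,\dots,k\}$, and all other channels are *foreign* to $v$. The assignment $A$ is arbitrary and known.

The source $s$ is informed at time $0$, and slots are numbered from $1$. Every radio starts on its reception channel and stays there until its node is informed. An informed node may idle, transmit on its current channel, or switch. A switch occupies $\delta\ge0$ slots. An uninformed node $v$ becomes informed in a slot if exactly one of its neighbors transmits on $A(v)$ in that slot.

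Put $D=\delta+1$. The model has two immediate consequences.

- **(S1)** A node informed in slot $t$ cannot transmit on a foreign channel before slot $t+D$.
- **(S2)** If a node transmits on different channels in slots $t<t'$, then $t'\ge t+D$.

### B. Problem Statement

A *schedule* is a list of transmissions (node, channel, slot) that obeys these rules. Numbers are written in binary. MLBS asks for a schedule that informs all nodes as early as possible. We write OPT for the minimum latency.

Give an edge weight $1$ if its ends have the same reception channel, and weight $D$ otherwise. Let $l_\delta$ be the largest weighted distance from $s$. By (S1), $\mathrm{OPT}\ge l_\delta$.

**Theorem 1.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate MLBS within $2-\varepsilon$ when $k=3$ and $\delta$ is part of the input.*

*Proof.* We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [13]. Each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free drawing. Variables are segments on a horizontal line. Each clause is a horizontal bar joined to its variables by vertical legs, with positive clauses above the line and negative clauses below.

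We first limit the number of legs. Suppose $x$ has $a$ negative occurrences and $r$ occurrences in total. Replace it by $x_1,y_1,x_2,\dots,y_{r-1},x_r$, in this order. Give the negative occurrences to $x_1,\dots,x_a$ and the positive ones to $x_{a+1},\dots,x_r$, each from left to right. Add the clauses $x_i\vee y_i$ and $\neg y_i\vee\neg x_{i+1}$ for $i<r$. These join consecutive variables, so they can be drawn without crossings. Every variable now has at most two legs on each side.

Satisfiability is preserved. In one direction, take $x_i=x$ and $y_i=\neg x$. In the other, the new clauses force $x_{i+1}\Rightarrow x_i$, so we may set $x$ true exactly when one of $x_{a+1},\dots,x_r$ is true.

Number the new variables $1,\dots,M$ from left to right. On channel 1, place a *variable node* at $(4i,0)$ and a node at $(4i,-1)$ for each $i$, and nodes at $(j,-2)$ for $4\le j\le4M$. The source is $(4,-2)$.

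Redraw each clause as a *comb*. Its leg at variable $i$ starts at $(4i-1,0)$ or $(4i+1,0)$, and its bar has nonzero even height. Keep the order of the legs and the nesting of the bars, so that combs of the same sign are disjoint. Reflect the negative combs into the upper half-plane. Put a node at every integer point of every comb, on channel 2 for positive combs and channel 3 for negative combs.

Combs of the same sign are at distance at least $2$. The only edges between a comb and channel 1 join its feet to its variable nodes. Nodes of opposite sign may coincide, but scaling by $9/10$ and perturbing separates them without changing the graph.

Suppose the formula is satisfiable, and use one transmitter per slot. First the non-variable nodes of channel 1 transmit in breadth-first order. Then all variable nodes switch together, to channel 2 if true and to channel 3 if false, and transmit in turn. Every comb now has an informed node, and its nodes transmit in breadth-first order. Each node transmits once, so $\mathrm{OPT}\le n+\delta$.

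Conversely, suppose some schedule finishes before slot $2D$. By (S1), no comb node is informed before slot $D$, so no comb node uses a foreign channel. The first informed node of each comb therefore hears one of its variable nodes. By (S1) and (S2), a variable node uses at most one of channels 2 and 3. Setting a variable true exactly when its node uses channel 2 satisfies the formula.

Finally, $\delta=\lceil 2n/\varepsilon\rceil$ gives $(2-\varepsilon)(n+\delta)<2D$. ∎

### C. Graph-Theoretic Definitions and Results

Divide the plane into half-open square *cells* of side $1/2$. The distance between cells is the $\ell_\infty$ distance between their integer indices. The nodes of a cell form a clique, and adjacent nodes lie in cells at distance at most $2$.

A *group* is a nonempty set consisting of all nodes with a given cell and a given reception channel. The *group graph* $\Gamma$ joins two groups if they have the same channel and an edge of $G$ runs between them. Groups at $\Gamma$-distance $j$ lie in cells at distance at most $2j$.

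Our algorithms maintain a growing set of *active* groups, all of whose nodes are informed. Nodes informed incidentally stay silent until they are needed. The *population* $p(P)$ is the current number of nodes in active groups of cell $P$. A *round* has two parts.

1. *Calls.* Each node of an active group may call one group that contains the node itself or a neighbor. The called groups become active.
2. *Spread.* Every group within $\Gamma$-distance $D$ of the groups now active becomes active.

**Table I. Terminology**

| Symbol | Definition |
|---|---|
| $D$ | $\delta+1$ |
| $\Gamma$ | group graph |
| $p(P)$ | current population of cell $P$ |
| $\mu(P',P)$ | size of a maximum matching of nodes of $P'$ to groups of $P$ that they could call |
| $F(P)$ | anchors in $P$, defined in Algorithm 1 |

**Lemma 1.** *A round can be executed in at most $100D$ slots, starting and ending with all radios on their reception channels. The first $j$ hops of a spread take $50j$ slots.*

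*Proof.* Color the cells by their indices modulo $5$. Suppose each of some target groups has one informed sender, which is tuned to the group's channel and belongs to the group or has a neighbor in it. A *delivery* takes $25$ slots. In its $i$-th slot, the senders whose targets have color $i$ transmit.

Distinct targets with the same color and channel lie in cells at distance at least $5$. The sender of one is thus at cell distance at least $3$ from the other, and cannot interfere there. So every target node adjacent to its sender is informed.

For the calls, keep one caller for each inactive called group. The callers switch, deliver and switch back. One informed node of each called group then informs the rest of that group by a second delivery. This takes $2\delta+50$ slots. Each hop of the spread uses the same two deliveries without switching. The total is $2\delta+50+50D\le100D$. ∎

**Lemma 2.** *In $t$ rounds, all cells $P$ can simultaneously activate any prescribed sets of at most $(2^t-1)p(P)$ of their own groups. These groups are active before the last spread.*

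*Proof.* In each round, the active nodes of $P$ call distinct inactive prescribed groups, as far as possible. Suppose one remains after the last calls. Then every active node made a call in every round, so the population at least doubled each time. Hence at least $(2^t-1)p(P)$ other prescribed groups were called, a contradiction. ∎

## IV. Basic Population Scheduling

### A. Algorithm Description

BPS works in phases. Each phase gains, in every cell, as much population as any competing schedule could gain in $D$ slots. Steps 1 and 2 account for the competitor's channel switches, and Steps 3 and 4 for its single-channel routes. Step 5 serves optional deadlines $d(v)\in\{1,2,\dots\}\cup\{\infty\}$.

> **Algorithm 1: BPS**
>
> *Opening.* The source informs its group in slot 1. Activate this group and perform a spread.
>
> Repeat the following *phase* until all groups are active.
>
> 1. Let $p_0$ be the current populations. For each of the $25$ offsets in $\{-2,\dots,2\}^2$, treat all pairs of cells $(P',P)$ with that offset in parallel. Take a matching of $\min\{p_0(P'),\mu(P',P)\}$ nodes of $P'$ to groups of $P$ that they could call. Activate the groups of the matched nodes in one round, and let these nodes call their partners in a second round.
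> 2. In five rounds, each cell $P$ activates $31p(P)$ of its groups, or all of them if it has fewer.
> 3. Let $\bar p$ be the current populations. For each cell $Q$ separately, choose a set $W_Q$ of groups of $Q$, and for each $g\in W_Q$ an *anchor*, which is a group within $\Gamma$-distance $D$ of $g$. Each cell $P$ may contain at most $\bar p(P)$ of the anchors for $Q$. Subject to this, maximize the total number of nodes in $W_Q$. Let $F(P)$ be the set of anchors in $P$, over all $Q$.
> 4. Activate all sets $F(P)$ by Lemma 2.
> 5. In one round, each cell $P$ activates the groups of its $p(P)$ nodes with the earliest deadlines.

Step 3 takes no rounds. For each $Q$, it is a maximum-weight bipartite matching of groups to cells with capacities $\bar p$.

### B. Performance Analysis

Fix any schedule $X$, which need not inform all nodes. Let $q_j(P)$ be the number of nodes of $P$ that $X$ has informed by slot $jD$.

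Consider the *window* of slots $jD+1,\dots,(j+1)D$. A node is *old* if $X$ informs it before the window, and *new* if $X$ informs it during the window. A *seed* is a group containing an old node, or a new node that was informed by an old node.

**Lemma 3.** *Every old or new node lies in a group within $\Gamma$-distance $D$ of a seed. The number of seeds in $P$ is at most*
$$q_j(P)+\sum_{P'}\min\{q_j(P'),\mu(P',P)\},\tag{1}$$
*where $P'$ ranges over the $25$ cells within distance $2$ of $P$.*

*Proof.* By (S1), a new node transmits only on its reception channel during the window. Tracing receptions backwards therefore reaches a seed within $D$ steps of $\Gamma$.

At most $q_j(P)$ seeds of $P$ contain an old node. For each other seed of $P$, choose an old node that informed one of its members. By (S2), an old node uses at most one channel in the window, so these choices are distinct. Those in $P'$ number at most $q_j(P')$ and form a matching to groups of $P$. ∎

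**Lemma 4.** *Suppose Step 4 is any procedure that makes all anchors active before its last spread. Then after Step 4 of phase $j$ we have $p(P)\ge q_j(P)$ for every cell $P$.*

*Proof.* The inequality holds for $j=0$ after the opening. Assume it for $j$, and consider phase $j+1$.

After Step 1, $p(P)$ is at least each of the $26$ terms in (1). So $P$ has at most $26p(P)$ seeds. After Step 2, it has at least as many active groups as seeds. Hence $P$ has at most $\bar p(P)$ seeds.

Fix $Q$, and take all its groups that contain an old or new node. By Lemma 3, each can be anchored at a seed. These anchors are distinct, because groups of $Q$ have distinct channels. This is a feasible choice in Step 3, so $W_Q$ contains at least $q_{j+1}(Q)$ nodes. The last spread of Step 4 activates all of $W_Q$. ∎

Say that an algorithm has *slowdown* $c$ if its schedule has both of the following properties.

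- **(a)** For every schedule $X$, cell $P$ and $t\ge1$, it informs by slot $ct$ at least as many nodes of $P$ as $X$ informs by slot $t$.
- **(b)** If some schedule meets all finite deadlines, it informs every $v$ by slot $c\,d(v)$.

Taking $X$ optimal and $t=\mathrm{OPT}$ in (a) shows that slowdown $c$ implies approximation ratio $c$.

**Theorem 2.** *If Step 4 is a polynomial-time procedure as in Lemma 4 with at most $R$ rounds, then Algorithm 1 runs in polynomial time and has slowdown $c=51+200(R+56)$. In particular, BPS has slowdown $O(1+\log\min\{k,D\})$.*

*Proof.* A phase has at most $R+56$ rounds. Let $t\ge D$ and $j=\lceil t/D\rceil\le 2t/D$. By Lemma 1, phase $j$ ends by slot
$$1+50D+100D(R+56)j\le ct.$$
Lemma 4 now gives (a). For (b), let $X$ meet the deadlines and let $d(v)=t$. At most $q_j(P)$ nodes of the cell $P$ of $v$ have deadline at most $t$. So Step 5 of phase $j$ informs $v$.

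If $t<D$, no schedule uses a foreign channel by slot $t$. Every node it informs by then lies within $\Gamma$-distance $t$ of the source's group. The opening informs all such nodes by slot $1+50t\le ct$, which gives both (a) and (b).

Some schedule informs a further node every $D$ slots. By Lemma 4, the algorithm thus stops within $n$ phases. It only examines nonempty cells, and each spread has at most $n$ nontrivial hops. So the running time is polynomial.

Finally, $P$ contains anchors only for cells within distance $2D$, and it has at most $k$ groups. Hence $|F(P)|\le\min\{k,(4D+1)^2\}\,\bar p(P)$. Lemma 2 gives $R=O(1+\log\min\{k,D\})$. ∎

## V. Enhanced Population Scheduling

BPS loses a logarithmic factor because each cell activates its anchors unaided. EPS replaces Step 4 by a procedure in which the nodes along the routes do most of this work.

### A. Algorithm Description

Write $m(P)=|F(P)|$. Note that $m(P)=0$ if $\bar p(P)=0$. Call $P$ *heavy* if $m(P)\ge2^{18}\bar p(P)>0$. The *scale* of a heavy cell is the largest power of two $\rho$ with $\rho^{18}\bar p(P)\le m(P)$. Thus $\rho\ge2$ and
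$$\rho^{18}\bar p(P)\le m(P)<(2\rho)^{18}\bar p(P)\le\rho^{36}\bar p(P).\tag{2}$$

A group is *$x$-long* if $x\le D$ and its component in $\Gamma$ has at least $x$ groups. For a heavy cell $P$ of scale $\rho$, let $F'(P)$ be the set of $\rho^4$-long groups in $F(P)$.

An *$x$-track* of a group $g$ is a connected set of $x$ groups of $\Gamma$ that contains $g$. It uses one channel and meets $x$ different cells, all within distance $2(x-1)$ of the cell of $g$. If $x\le D$ and one of its groups is active, the next spread activates the whole track. Tracks are *disjoint* if they share no group. Disjoint tracks may meet the same cell.

> **Algorithm 2: Step 4 of EPS**
>
> 1. *Start.* Raise the population of every heavy cell to at least $\rho^4$, where $\rho$ is its scale (Lemma 6).
> 2. *Form families.* For each scale $\rho$, partition the grid into blocks of $\rho^2\times\rho^2$ cells. Treat each pair (scale, block) separately. For every heavy cell $P$ of that scale in the block, and every $g\in F'(P)$, fix a $\rho^2$-track of $g$ and call $P$ its *home*. Let $S_0$ be a maximal family of pairwise disjoint tracks among these.
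> 3. *Thin.* For each pair, compute $S_0\supseteq S_1\supseteq\dots\supseteq S_{36}$ by repeated use of Lemma 7.
> 4. *Grow.* For all pairs together, activate the tracks of $S_{36}$ from their homes. Then activate $S_{35},\dots,S_0$ in turn, each track from one of the cells that it meets (Lemma 8).
> 5. *Finish.* Perform one round without calls. Then activate all sets $F(P)$ by Lemma 2.

### B. Performance Analysis

We first show that a cell can be heavy only if many of its anchors are long.

**Lemma 5.** *A heavy cell $P$ of scale $\rho$ satisfies $|F'(P)|\ge m(P)/2\ge32\rho^{12}$. In particular, $\rho^4\le D$.*

*Proof.* Suppose an anchor in $P$ for a group $g\in W_Q$ is not $x$-long. Its $\Gamma$-distance to $g$ is at most $D$ and is less than the size of its component. So this distance is at most $x-1$, and $Q$ is one of the $(4x-3)^2\le16x^2$ cells within distance $2(x-1)$ of $P$. Each such $Q$ has at most $\bar p(P)$ anchors in $P$.

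Take $x=\rho^4$. By (2) and $\rho\ge2$,
$$|F(P)\setminus F'(P)|\le16\rho^8\bar p(P)\le m(P)/2.$$
Also $m(P)/2\ge\rho^{18}/2\ge32\rho^{12}$. ∎

The next lemma uses one track to start many others.

**Lemma 6.** *Two rounds suffice to give every heavy cell population at least $\rho^4$, where $\rho$ is its scale.*

*Proof.* For a heavy cell $P$, put $L=\rho^4\ge16$ and fix an $L$-track of each group in $F'(P)$. By Lemma 5, there are at least $32L^3$ of these tracks. They have distinct channels, and together they meet at most $16L^2$ cells.

Call a cell *rare for $P$* if it meets at most $L$ of these tracks. At most $16L^3$ of the tracks meet a rare cell.

Process the heavy cells in nondecreasing order of scale. For each $P$, we choose one of its tracks, $\tau_P$, that meets no cell rare for $P$ and is disjoint from all tracks chosen earlier. To see that this is possible, suppose an earlier track $\tau_{P'}$ shares a group with a track of $P$. It has at most $L$ groups, so $P'$ is within distance $4(L-1)$ of $P$. There are at most $64L^2\le4L^3$ such cells $P'$. Each $\tau_{P'}$ uses one channel, so it excludes at most one track of $P$. In total at most $20L^3<32L^3$ tracks are excluded.

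In the first round, an active node of each heavy cell $P$ calls the group of $\tau_P$ in $P$. The spread activates $\tau_P$.

Each of the $L$ cells of $\tau_P$ meets more than $L$ tracks of $P$. We can therefore assign to these cells, greedily, $L$ distinct tracks of $P$, each meeting its assigned cell. In the second round, in each such cell, one node of $\tau_P$ calls the group of the assigned track. The tracks $\tau_P$ are disjoint, so no node makes two calls. The spread activates all assigned tracks, and hence $L$ groups of $P$. ∎

For a family $S$ of tracks, let $\lambda(S,Z)$ be the number that meet cell $Z$. Let $\eta(S,P)$ be the number with home $P$.

**Lemma 7.** *Let $S$ be a family of tracks belonging to one block of scale $\rho$. In polynomial time one can find $S'\subseteq S$ such that, for all cells $Z$ and $P$,*
$$\lambda(S',Z)\ge\frac{\lambda(S,Z)}{\rho},\qquad \eta(S',P)\le\frac{\eta(S,P)}{\rho}+26\rho^4.$$

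*Proof.* All the tracks lie in the $5\times5$ array of blocks centered at the given block. So they meet at most $25\rho^4$ cells and have at most $\rho^4$ homes. Consider the vectors $y\in[0,1]^S$ with
$$\sum_{\tau\text{ meets }Z}y_\tau=\frac{\lambda(S,Z)}{\rho},\qquad\sum_{\tau\text{ has home }P}y_\tau=\frac{\eta(S,P)}{\rho}$$
for these cells and homes. This polytope contains the constant vector $1/\rho$. It is cut out of the cube by at most $26\rho^4$ equations, so each of its vertices has at most $26\rho^4$ fractional coordinates.

Compute a vertex and let $S'$ be its support. Rounding up decreases no sum, and increases each sum by at most $26\rho^4$. ∎

**Lemma 8.** *Algorithm 2 can be executed in $208$ rounds, with all anchors active before the last spread.*

*Proof.* The Start step takes two rounds. After it, a heavy cell $P$ of scale $\rho$ has $p(P)\ge\max\{\bar p(P),\rho^4\}$. It is a home for only one pair (scale, block). By Lemma 7 and (2),
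$$\eta(S_{36},P)\le\frac{m(P)}{\rho^{36}}+26\rho^4\sum_{i\ge0}\rho^{-i}\le\bar p(P)+52\rho^4\le53\,p(P).$$
By Lemma 2, six rounds activate the home groups of all tracks in all families $S_{36}$. The last spread activates the tracks themselves.

Now let $0\le i\le35$, and suppose all families $S_{i+1}$ are active. Tracks of one family are disjoint, so those that meet a cell $Z$ do so in different groups. For each pair of scale $\rho$, this gives
$$p(Z)\ge\lambda(S_{i+1},Z)\ge\lambda(S_i,Z)/\rho.\tag{3}$$

Let every track of every family $S_i$ divide one unit of weight equally among its $\rho^2$ cells. By (3), one family of scale $\rho$ puts weight at most $p(Z)/\rho$ on $Z$. At most $25$ families of each scale meet $Z$. So the total weight on $Z$ is at most
$$25\,p(Z)\sum_{\rho=2,4,8,\dots}\frac1\rho=25\,p(Z).$$

This is a fractional assignment of tracks to cells with integer capacities $25p(Z)$. By integrality of bipartite flows, each track can be assigned to a single cell that it meets, within the same capacities. By Lemma 2, in five rounds each cell activates its group on every track assigned to it. The last spread activates all families $S_i$. After $36\cdot5=180$ rounds, all families $S_0$ are active.

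By maximality, every track fixed in the second step of Algorithm 2 shares a group with a track of its family $S_0$. The round without calls therefore activates all these tracks, and hence all sets $F'(P)$. By Lemma 5, each heavy cell now has $p(P)\ge m(P)/2$.

So every cell, heavy or not, has $m(P)\le2^{18}p(P)$. Lemma 2 finishes in $19$ rounds. The total is $2+6+180+1+19=208$. ∎

**Theorem 3.** *On connected UDGs with given coordinates, for every $k$, every channel assignment and every common switching delay $\delta\ge0$, EPS runs in deterministic polynomial time and has slowdown $C=53{,}000$. In particular, it is a $C$-approximation for MLBS.*

*Proof.* Algorithm 2 handles $O(n)$ tracks, each with at most $n$ groups. It uses only graph searches, greedy choices, linear programs and flows, so it takes polynomial time. By Lemma 8, Theorem 2 applies with $R=208$, and $51+200\cdot264<C$. ∎

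Algorithm 1 uses only the order of the deadlines. Ranking a set of terminals ahead of all other nodes therefore gives a $C$-approximation for multicast, without knowledge of the optimum.

## VI. Performance Evaluation

Our evaluation is analytical. We have not run simulations or optimized $C$, and for small $k$ and $\delta$ the bound $(\delta+1)(k+23)$ is numerically better. Here we compare EPS with the shortest-path lower bound $l_\delta$.

**Corollary 1.** *Under the assumptions of Theorem 3, if $v$ is at weighted distance $t\ge1$ from $s$, then EPS informs a node in the cell of $v$ by slot $Ct$. Its broadcast latency is $O(l_\delta+D\log k)$.*

*Proof.* For the first claim, apply (a) to the schedule that forwards along a shortest weighted path to $v$.

If $l_\delta<D$, all nodes share a channel, and the opening finishes within $1+50l_\delta$ slots. Otherwise, apply Lemma 4 to the same path schedules. After $\lceil l_\delta/D\rceil$ phases, every nonempty cell has an active group. In each later phase, Step 2 completes a cell or multiplies its number of active groups by at least $31$. So $\lceil\log_{31}k\rceil$ more phases suffice, each of $O(D)$ slots. ∎

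Both terms are necessary. The first is always a lower bound. For the second, take a clique of $k\ge2$ nodes on distinct channels, where $l_\delta=D$. By (S1) and (S2), the number of informed nodes at most doubles per window. So $\mathrm{OPT}\ge D(\log_2k-1)$.

The analysis in [1] rests on local packing bounds for UDGs, such as five independent neighbors and nineteen independent nodes within two hops. Our proof also uses the fact that only $O(x^2)$ cells lie within distance $x$ of a given cell. Local structure alone would not give the first claim of Corollary 1.

**Proposition 1.** *Let $h\ge2$, $k=2^h$ and $\delta=h$. Among general graphs, there is a network with $l_\delta<2D$ that is partitioned into cliques, each adjacent to at most three others, in which reaching every clique takes at least $D\,(h/\log_2(h+2)-1)$ slots.*

*Proof.* Take a complete binary tree of depth $h$, and use its leaves as channels. Create a node $(z,c)$ on channel $c$ for each tree vertex $z$ on the path from the root to leaf $c$. Nodes with the same $z$ form a clique. Also join $(z,c)$ to $(z',c)$ when $zz'$ is a tree edge. Put the source in the root clique. Then $l_\delta\le D+h<2D$.

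Call a channel reached if one of its $h+1$ nodes is informed. In one window, each old node reaches at most one further channel, and new nodes reach none. So the number of reached channels grows by a factor of at most $h+2$ per window. The clique at leaf $c$ is a single node on channel $c$, so all $2^h$ channels must be reached. This requires at least $h/\log_2(h+2)$ windows, of which only the last can be incomplete. ∎

## VII. Conclusion

In SR-MC unit disk networks with known positions and a common switching delay, minimum latency broadcast has an approximation ratio independent of both the delay and the number of channels. The same holds for multicast and for feasible individual deadlines. Unless P = NP, no ratio below $2$ holds for all delays. The gap between $2$ and our constant remains wide. It is also open whether a constant ratio is possible when the delay depends on the node or on the pair of channels.

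## References

[1] L. You, Z. Yuan, B. Tang and G. Chen, "Minimum latency broadcast scheduling in single-radio multi-channel wireless ad-hoc networks," arXiv:1304.5330, 2013.

[2] R. Gandhi, S. Parthasarathy and A. Mishra, "Minimizing broadcast latency and redundancy in ad hoc networks," *ACM MobiHoc*, 2003.

[3] S. C.-H. Huang, P.-J. Wan, X. Jia, H. Du and W. Shang, "Minimum-latency broadcast scheduling in wireless ad hoc networks," *IEEE INFOCOM*, 2007.

[4] R. Gandhi, Y.-A. Kim, S. Lee, J. Ryu and P.-J. Wan, "Approximation algorithms for data broadcast in wireless networks," *IEEE INFOCOM*, 2009.

[5] S. Shan, W. Wang, H. Du, X. Gao and W. Wu, "An efficient approximation for minimum latency broadcast in multi-channel multi-hop wireless networks," *IEEE Communications Letters* 14(5), 2010.

[6] F. Claude et al., "Broadcasting in conflict-aware multi-channel networks," University of Waterloo Technical Report CS-2012-22, 2012.

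[7] P. Kyasanur and N. H. Vaidya, "Routing and link-layer protocols for multi-channel multi-interface ad hoc wireless networks," *Mobile Computing and Communications Review* 10(1), 2006.

[8] G. N. Rouskas and V. Sivaraman, "Packet scheduling in broadcast WDM networks with arbitrary transceiver tuning latencies," *IEEE/ACM Transactions on Networking* 5(3), 1997.

[9] Z. Ortiz, G. N. Rouskas and H. G. Perros, "Scheduling of multicast traffic in tunable-receiver WDM networks with non-negligible tuning latencies," *ACM SIGCOMM*, 1997.

[10] H.-C. Wirth and J. Steffan, "Reload cost problems: minimum diameter spanning tree," *Discrete Applied Mathematics* 113, 2001.

[11] E. M. Arkin, M. A. Bender, S. P. Fekete, J. S. B. Mitchell and M. Skutella, "The freeze-tag problem: how to wake up a swarm of robots," *Algorithmica* 46, 2006.

[12] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics* 3, 1981.

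[13] M. de Berg and A. Khosravi, "Optimal binary space partitions for segments in the plane," *International Journal of Computational Geometry & Applications* 22(3), 2012.
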